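# Scalar Causal Flows of Unknown Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based causal discovery fixes a restricted family of transformations, usually additive or affine, and asks in which direction that family fits the data. We show that for scalar variables with smooth positive densities, the family need not be known. We call an *architecture* any transitive group of increasing, absolutely continuous maps, and assume only that it is not a universal density approximator. First, we classify the models that can arise. If no value of the conditional distribution function is constant in the conditioning variable, the conditional law is additive, affine, projective or periodic up to a change of coordinate, or else only universal architectures can fit it. Second, for every smooth positive mechanism that depends on its cause, only universal architectures fit the anti-causal direction, unless the cause density lies in a set of infinite codimension. This holds under an integrability condition, and one exceptional set serves for all architectures and all noise laws. Third, we find every exception when the mechanism is an affine flow with Gaussian noise and injective parameters. If its scale is bounded below, the only exception is a reparametrized bivariate Gaussian. Finally, we give conditions under which the likelihood ratio is consistent and multivariate causal orderings are identifiable.

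## 1 INTRODUCTION

A joint density can be written as a structural equation model (SEM) in either direction (Hyvärinen and Pajunen, 1999). To tell cause from effect, one therefore restricts how the noise enters. The standard choices are the additive noise model (ANM; Hoyer et al., 2009), the post-nonlinear model (PNL; Zhang and Hyvärinen, 2009), and the affine model of Khemakhem et al. (2021).

Each choice has its own identifiability theorem, which excludes a backward model *of the same form*. This leaves a basic objection unanswered. If an affine model fits from $x$ to $y$, some other restricted model might fit from $y$ to $x$. The inferred direction would then reflect the analyst's choice of model.

Khemakhem et al. (2021) suggest a way to make the objection precise. They prove two properties of affine transformations: the family is preserved when layers are stacked, and it cannot approximate every density. We take these two properties as the definition of the model and discard the functional form. We then ask which models this definition allows, and whether their union still determines the causal direction.

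We answer both questions for scalar variables with smooth positive densities, and for families that are closed under inversion and can move any point to any other.

Our first contribution is a classification into five types, valid when the conditional distribution function varies with the conditioning variable at every threshold (Theorem 1). Our main result is that for every mechanism that depends on its cause, and for almost every cause density satisfying an integrability condition, no non-universal architecture fits the backward direction (Theorem 2). The competing architecture may be infinite-dimensional, non-smooth, and chosen with full knowledge of the distribution.

For affine mechanisms with Gaussian noise and injective parameters, we replace "almost every" by a complete list of two exceptional families (Theorem 3). The theorem of Khemakhem et al. (2021) considers backward models that are affine with Gaussian noise. Ours considers every non-universal architecture with every noise density. We end with consequences for likelihood ratios and for multivariate data.

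## 2 PRELIMINARIES

### 2.1 Flow Architectures

Throughout, smooth means $C^\infty$. A *transformer* is an increasing bijection $h$ of $\mathbb R$ such that $h$ and $h^{-1}$ are locally absolutely continuous. It acts on $L^1(\mathbb R)$ by the isometry $h_\#f=(f\circ h^{-1})(h^{-1})'$.

Stacking layers and their inverses produces a group $H$ of transformers. We call $H$ an *architecture* if it is transitive: for all $x,x'$, some $h\in H$ has $h(x)=x'$. Any family containing the shifts is transitive. The best approximation that $H$ offers is measured by the pseudometric
$$\delta_H(f,f')=\inf_{h\in H}\|h_\#f-f'\|_1 .$$
The group is *universal* if $\delta_H$ vanishes on all pairs of probability densities. A non-empty open interval is *free* for $H$ if $\delta_H$ vanishes on all pairs of densities supported in it.

Four architectures will play a special role:

- **Additive:** the maps $x\mapsto x+t$.
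- **Affine:** the maps $x\mapsto e^sx+t$.
- **Projective:** all lifts to $\mathbb R$ of orientation-preserving Möbius maps of the circle $\mathbb{RP}^1\cong\mathbb R/\mathbb Z$.
- **Periodic:** all transformers with $h(x+1)=h(x)+1$.

None of them is universal. Affine maps preserve the closed set of uniform densities on intervals. Periodic maps, which include the projective ones, preserve the continuous, non-constant functional $\|f(\cdot+1)-f\|_1$. If $r$ is a transformer, which we call a *link*, then $r^{-1}Hr$ is universal exactly when $H$ is.

Let $q_y=q(\cdot\mid y)$ be a conditional density of $x\in\mathbb R$ given $y\in\mathbb R^{d_y}$. We say that $H$ *fits* $q$ if $\delta_H(q_y,q_{y'})=0$ for all $y,y'$. This is the case if $x=h_y(z)$ with $h_y\in H$ and $z$ independent of $y$, whatever the density of $z$. The definition also allows limits of such models.

**Definition 1.** A conditional density is *restricted* if some non-universal architecture fits it.

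### 2.2 Quantile Transport

Call $q$ *regular* if it is positive and its distribution function $Q(x\mid y)=Q_y(x)$ is smooth in $(x,y)$. The unique increasing map that carries $q_y$ to $q_{y'}$ is then
$$T_{y,y'}=Q_{y'}^{-1}\circ Q_y .$$
These maps generate a group $G$, the *transport group* of $q$. Their derivatives are the *velocities*
$$\xi_{y,v}(x)=\frac{d}{d\tau}\Big|_{\tau=0}T_{y,y+\tau v}(x)=-\frac{v\cdot\nabla_yQ(x\mid y)}{q(x\mid y)}. \tag{1}$$

A point $x$ is *inert* if $Q(x\mid y)$ does not depend on $y$, and *active* otherwise. The inert points are the common fixed points of $G$. At an active point some velocity is non-zero, so its orbit is open. Hence $G$ acts transitively on each connected component of the active set.

A *period* of $G$ is an increasing homeomorphism $S$ of $\mathbb R$ that commutes with $G$ and satisfies $S(x)>x$ for all $x$.

**Definition 2.** A regular conditional density is *saturated* if its transport group has a free interval and has no period.

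## 3 CAUSAL FLOW MODEL OF UNKNOWN ARCHITECTURE

Section 3.1 describes the restricted conditionals. Section 3.2 gives the identifiability results. Sections 3.3 and 3.4 treat likelihood ratios and multivariate data. All proofs are in the Appendix.

### 3.1 From Architectures to Five Types

Definition 1 refers to all architectures, whereas Definition 2 refers only to the distribution. The following result connects them.

**Proposition 1.** *Every architecture that fits a saturated conditional density is universal.*

**Theorem 1 (Five types).** *Let $q$ be regular with no inert point. Exactly one of the following holds, where $r$ denotes a suitable smooth increasing diffeomorphism of $\mathbb R$.*

1. *$rGr^{-1}$ is the additive group.*
2. *$rGr^{-1}$ is the affine group.*
3. *$rGr^{-1}$ is the projective group.*
4. *$rGr^{-1}$ consists of periodic maps, and every open interval of length one is free for it.*
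5. *$G$ is universal.*

*In cases 1–4, $q$ is restricted. In case 5, it is saturated.*

Type 1 is the PNL model $x=r^{-1}(t(y)+z)$. Type 2 is the affine flow followed by a link, $x=r^{-1}(t(y)+e^{s(y)}z)$. On such data, no choice of layers gives a non-universal model beyond these two, the projective model and the periodic model.

### 3.2 The Model and its Identifiability

We say that scalar data follow a *causal flow of unknown architecture* from $x$ to $y$ if the conditional density of $y$ given $x$ is restricted. This model contains the ANM, the affine model, and both of them followed by any link. By Proposition 1, the direction is identifiable whenever the conditional of $x$ given $y$ is saturated.

A *mechanism* is a smooth positive conditional density $k(y\mid x)$, with $x\in\mathbb R$ and $y\in\mathbb R^{d_y}$. A cause density $p$ is *admissible* if it is smooth and positive, and $\sup_{y\in K}|\partial_y^\alpha k(y\mid\cdot)|$ is $p$-integrable for every compact $K$ and every multi-index $\alpha$. The *reverse conditional*
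$$q(x\mid y)=\frac{p(x)k(y\mid x)}{m(y)},\qquad m(y)=\int p(x)k(y\mid x)\,dx,$$
is then regular.

**Theorem 2 (Identifiability for every mechanism).** *Let $k$ be a mechanism that depends on $x$, and let $M\ge1$. There are functions $\varphi_1,\dots,\varphi_{7M}\in C_c^\infty(\mathbb R)$ of integral zero, depending only on $k$ and $M$, with the following property. For every admissible $p$, the set of $\theta\in\mathbb R^{7M}$ for which*
$$p_\theta=p+\sum_i\theta_i\varphi_i$$
*is positive and has a non-saturated reverse conditional has Hausdorff dimension at most $6M$.*

With $M=1$, a small random perturbation of the cause in seven fixed directions almost surely rules out all non-universal backward models at once. Since $M$ is arbitrary, we say that the exceptions have infinite codimension. The theorem imposes no functional form on the mechanism.

For the model of Khemakhem et al. (2021), we can determine the exceptions exactly.

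**Theorem 3 (Gaussian affine mechanisms).** *Let $y=t(x)+e^{s(x)}z$, with $z$ standard Gaussian and independent of $x$. Assume that $s$ and $t$ are smooth, that $x\mapsto(s(x),t(x))$ is injective, and that the density of $x$ is admissible. Then the reverse conditional is saturated unless, in some smooth monotone coordinate $r=r(x)$, the joint density is proportional to*
$$\exp\{-\tfrac12D(y)r^2+E(y)r+K(y)\},\qquad r\in\mathbb R, \tag{2}$$
*or to*
$$r^{\kappa-1}\exp\{-D(y)r+K(y)\},\qquad r>0. \tag{3}$$
*Here $D,E,K$ are polynomials of degree at most two, $D>0$ and $\kappa>0$. In these two cases the reverse conditional is restricted.*

**Corollary 1.** *In Theorem 3, suppose that $s$ is bounded below. Then every smooth positive cause density is admissible. The reverse conditional is restricted if and only if $s$ is constant and $t(x)$ is a Gaussian random variable.*

### 3.3 Consistency of the Likelihood Ratio

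Khemakhem et al. (2021) fit one flow in each direction. They use the sign of $R$, the mean forward log-likelihood minus the mean backward log-likelihood on independent test data. A backward flow has a density of the form $m'(y)\,(h_y)_\#\nu(x)$, where $m'$, the noise density $\nu$, and the measurable map $y\mapsto h_y$ are arbitrary.

**Proposition 2.** *Let $P(x,y)=m(y)q(x\mid y)$, with $m>0$ and $q$ saturated. Let $\mathcal B$ be either*

*(a) all backward flows with one fixed non-universal architecture, or*

*(b) all additive, affine and projective backward flows, with all possible links.*

*Then $\inf_{P'\in\mathcal B}\|P-P'\|_1>0$. Suppose further that the forward fit $\hat P$ satisfies $\mathrm{KL}(P\|\hat P)\to0$ in probability, and that the backward fit is chosen from $\mathcal B$ using the training data. Then $\Pr(R>0)\to1$ as the training and test samples grow.*

The gap does not depend on the depth, width or noise law of the backward flow. In case (b), the link may be learned as well.

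### 3.4 Multivariate Causal Orderings

Call a set $\mathcal E$ of densities *negligible* if there are finitely many $\varphi_i\in C_c^\infty(\mathbb R)$ with the following property. For every smooth positive integrable $p$ and Lebesgue-almost every $\theta$, the function $p+\sum\theta_i\varphi_i$ is not a positive multiple of a member of $\mathcal E$. This is the notion of smallness used in the theory of prevalence (Hunt et al., 1992).

Consider an SEM on a directed acyclic graph,
$$x_j=\tau_j(z_j,\mathbf{pa}_j),\qquad j=1,\dots,d,$$
with scalar variables and independent noises of smooth positive densities $\nu_j$. Assume that $\tau_j$ is smooth with $\partial_z\tau_j>0$. Assume also that the maps $\tau_j(\cdot,\mathbf{pa}_j)$ lie in some non-universal architecture $H_j$. These architectures are unknown and may differ between nodes.

**Theorem 4.** *Suppose that each conditional density $k_j(x_j\mid\mathbf{pa}_j)$ depends on each parent, is bounded, and has bounded $x_j$-derivatives of every order. There are negligible sets $\mathcal E_j$, each determined by the transformers and the noise densities of the children of $j$, with the following property. If $\nu_j\notin\mathcal E_j$ for all $j$, then an ordering is a causal ordering of the graph if and only if the conditional of every variable given its predecessors is restricted.*

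## 4 EXAMPLES

**All five types occur.** Given complete vector fields $\zeta_1,\dots,\zeta_{d_y}$, let $h_y$ be the composition of their flows at times $y_1,\dots,y_{d_y}$. Let $q_y$ be the image of a Gaussian under $h_y$. Then $G$ is generated by these flows. The lists
$$\{1\},\quad\{1,x\},\quad\{1,\sin2\pi x\},\quad\{1,\sin2\pi x,\sin4\pi x\},\quad\{1,x,\sin x\}$$
give types 1 to 5 respectively. In the last two, a linear combination has a zero of order three, so Lemma 3 below provides a free interval. In the last one, no period can commute with the dilations.

**A normal–gamma exception.** Take the density proportional to
$$\exp\{x-e^x(1+y^2/2)-(y-1)^2/2\},$$
which has the form (3) with $r=e^x$. Given $x$, the variable $y$ is Gaussian with mean and variance both equal to $1/(1+e^x)$. In the other direction, $x=-\log(1+y^2/2)+z$ with $z$ independent of $y$. A non-linear, strictly monotone mean therefore does not exclude a backward ANM with non-Gaussian noise.

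**Transitivity is needed.** Let $k(y\mid x)=\phi(y)\{1+a(x)\tanh y\}$, where $\phi$ is the standard Gaussian density and $0\le a\le1$ is a non-zero bump function. For any positive $p$, the function $\int_{-\infty}^x(a-\mathbb E_pa)\,p$ changes sign, and its zeros are inert. The transport group then fixes a point. It is a non-universal, non-transitive group that fits the reverse conditional.

**The cause must be scalar.** Let $x=(x_1,x_2)$, and let the mechanism depend on $x_1$ only. Let $w$ be the normal score of $x_2$ given $x_1$, which is independent of $(x_1,y)$. The maps $(x_1,w)\mapsto(h(x_1),w+c)$ form a transitive, non-universal group. This group fits the reverse conditional for every smooth positive cause density.

## 5 DISCUSSION

The closest identifiability results fix the form of the backward model. Hoyer et al. (2009) and Peters et al. (2014) treat additive noise, and Zhang and Hyvärinen (2009) list the reversible PNL models. Khemakhem et al. (2021) treat affine models with Gaussian noise in both directions. Their exceptional family is (2) with $r=x$. Families such as (2) and (3) are classical in the study of conditionally specified distributions (Gelman and Meng, 1991; Arnold et al., 2001). Theorem 3 shows that, under its hypotheses, no further exception appears when the backward model ranges over all non-universal architectures.

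For affine models with general noise, Immer et al. (2023) and Strobl and Lasko (2023) derive a differential equation that reversible models must satisfy. Sun and Schulte (2023) treat several specific noise laws, and Xia et al. (2026) treat graphs.

Dance and Bloem-Reddy (2024) describe counterfactuals through transformation groups, for a known ordering. Xi et al. (2025) introduce the velocities (1) into causal discovery. They obtain a criterion that is uniform over affine backward models, and leave a general identifiability analysis open. We use both viewpoints. To our knowledge, Theorems 2 and 3 are the first results that hold against all non-universal architectures simultaneously.

The ingredients of Theorem 1 come from one-dimensional dynamics. The three finite-dimensional types are due to Lie (see Olver, 1995). The full list parallels the classification of continuously transitive circle groups by Giblin and Markovic (2006). The construction of a period from maximal intervals adapts an argument found in Ghys (2001) and Deroin et al. (2013). Rescaling near a fixed point to extract vector fields is a standard device (Nakai, 1994), and Cai and Tai (2026) combine it with Lie brackets to prove universality of neural flows. We give full proofs because we need approximation of densities in $L^1$ and allow non-smooth architectures.

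Our results have limits. The data must be smooth, and the exceptions are listed only for Gaussian forward noise. Proposition 2 gives no rate. Its gap cannot be made uniform over periodic architectures, because a long period leaves a long interval unconstrained.

## 6 CONCLUSION

We studied scalar causal flows about which we assume only that the transformers form a transitive, non-universal group. On smooth positive densities without inert points, such models are of four types. For every dependent mechanism and almost every admissible cause, the reverse conditional can be fitted only by universal architectures. In these cases, the causal direction does not depend on which non-universal architecture is used to explain the data.

---

# Appendix

## A Free intervals and periods

**Proof of Proposition 1.** Let $H$ be an architecture that fits a saturated $q$.

*Step 1: we may assume $G\subset H$.* Fix $T=T_{y,y'}$ and choose $h_n\in H$ with $(h_n)_\#q_y\to q_{y'}$ in $L^1$. Then $g_n=T^{-1}h_n$ satisfies $(g_n)_\#q_y\to q_y$. Thus $Q_y\circ g_n^{-1}\to Q_y$ uniformly, and $g_n^{-1}\to\mathrm{id}$ pointwise. For bounded continuous $\chi$,
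$$(g_n)_\#(\chi q_y)=(\chi\circ g_n^{-1})\,(g_n)_\#q_y\longrightarrow\chi q_y\quad\text{in }L^1 .$$
The functions $\chi q_y$ are dense in $L^1$ and the operators are isometries. Hence $(h_n)_\#f\to T_\#f$ for every $f\in L^1$, which gives $\delta_H(f,T_\#f)=0$. By the triangle inequality, adjoining $G$ to $H$ leaves $\delta_H$ unchanged.

*Step 2: a non-universal $H$ yields a period.* Now $H$ has a free interval. Subintervals and $H$-images of free intervals are free. By transitivity, every point is the left end of a free interval. Put
$$S(x)=\sup\{x':(x,x')\text{ is free for }H\}\in(x,\infty].$$
Then $S\circ h=h\circ S$ for all $h\in H$, with the convention $h(\infty)=\infty$. If $S$ is infinite at one point, it is infinite everywhere. All bounded intervals are then free, and $H$ is universal.

Otherwise $S$ is finite and non-decreasing. Its image is $H$-invariant, so $S$ is onto and hence continuous. If $S$ were constant on an open interval, transitivity would make it locally constant everywhere, which is impossible. So $S$ is a period of $G$, contrary to saturation. ∎

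**Lemma 1.** *Let $S$ be a period of $G$. Then $\Psi=Q_y\circ S\circ Q_y^{-1}$ does not depend on $y$. Moreover, $S$ is a smooth diffeomorphism of the active set, and there $S'\xi=\xi\circ S$ for every velocity $\xi$.*

*Proof.* The first claim restates $ST_{y,y'}=T_{y,y'}S$. Since $S$ commutes with $G$, it permutes the inert points, and hence the active points. At an active $x$, choose $y,v$ with $\xi_{y,v}(x)\ne0$. Then $\tau\mapsto T_{y,y+\tau v}(x)$ is a local chart, and
$$S(T_{y,y+\tau v}(x))=T_{y,y+\tau v}(S(x)).$$
So $S$ is smooth near $x$. The same argument applies to $S^{-1}$. Differentiating the displayed identity at $\tau=0$, for arbitrary $y$ and $v$, gives the last claim. ∎

**Lemma 2.** *If a group has a free interval, there are points $x_1<\dots<x_5$ and elements $g_1,g_2$ such that*
$$(-1)^i\{g_1(x_i)-x_i\}>0\ \ (i=1,\dots,4),\qquad g_2(x_1)>x_4,\qquad g_2(x_5)<x_5. \tag{4}$$
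*No conjugate of the affine or projective group by a link contains such a pair.*

*Proof.* Take two increasing tuples $(x_i)$ and $(\tilde x_i)$ in a bounded free interval. Choose densities $f,\tilde f$ that are positive exactly on this interval, with distribution functions satisfying $F(x_i)=\tilde F(\tilde x_i)$. If $(h_n)_\#f\to\tilde f$, then $h_n(x_i)\to\tilde x_i$. Suitable choices of $(\tilde x_i)$ give (4).

Under (4), $g_1$ is not the identity and has at least three fixed points in $(x_1,x_4)$. This excludes the affine group. A non-identity projective map has at most two fixed points per period, so $[x_1,x_4]$ must contain a full period. Now $g_2$ has a fixed point, and hence one in every period. But it has none in $[x_1,x_4]$, a contradiction. ∎

## B Regular conditionals without inert points have five types

Write $\delta=\delta_G$. For an open interval $J$, let $\mathfrak t(J)$ be the set of smooth vector fields $\zeta$ on $J$ such that
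$$\delta\big(f,\,f-\tau(\zeta f)'\big)=o(\tau)\qquad(\tau\downarrow0)$$
for every density $f\in C_c^\infty(J)$. We use the following expansion. If $\psi_\tau=\mathrm{id}+\tau\zeta+o(\tau)$ in $C^1$ near the support of $f$, then
$$(\psi_\tau)_\#f=f-\tau(\zeta f)'+o(\tau)\quad\text{in }L^1. \tag{5}$$

Let $\phi_\tau$ be the local flow of $\zeta$. If $\zeta\in\mathfrak t(J)$, the continuous function $\tau\mapsto\delta(f,(\phi_\tau)_\#f)$ has right derivative zero, by (5). It therefore vanishes for all times, of either sign, for which the flow exists on the support of $f$. Conversely, if it vanishes for small $\tau$ and every $f$, then (5) gives $\zeta\in\mathfrak t(J)$.

It follows that $\mathfrak t(J)$ is stable under scalar multiples, and under push-forward by elements of $G$ that preserve $J$. Applying (5) to a product of two flows, and to their commutator at time $\sqrt\tau$, shows that $\mathfrak t(J)$ is a Lie algebra. Applying (5) to $T_{y,y+\tau v}$ shows that it contains the velocities. Since $\delta$ is bounded by the $L^1$ distance, $\mathfrak t(J)$ contains every smooth field that is a $C^1_{\rm loc}$ limit of its elements.

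**Lemma 3.** *Suppose that $\mathfrak t(J)$ contains a field that does not vanish at $x_0$, and a field with a zero of finite order at least three at $x_0$. Then a neighbourhood of $x_0$ is free.*

*Proof.* Bracketing with the first field lowers the order of a zero by exactly one. So $\mathfrak t(J)$ contains fields $\zeta_0,\zeta_1,\zeta_3$ of orders $0,1,3$ at $x_0$. Normalize $\zeta_1'(x_0)=1$, and use the smooth local coordinate
$$\sigma=(x-x_0)\exp\int_{x_0}^x\Big(\frac1{\zeta_1(u)}-\frac1{u-x_0}\Big)du .$$
Then $\zeta_1=\sigma\partial_\sigma$ on an interval $J'=\{|\sigma|<\epsilon\}$.

For $0<\lambda\le1$, the dilation $\sigma\mapsto\lambda\sigma$ belongs to the flow of $\zeta_1$. It therefore moves each density in $C_c^\infty(J')$ by $\delta$-distance zero. Conjugating flows by this dilation shows that $\zeta(\lambda\sigma)\partial_\sigma\in\mathfrak t(J')$ whenever $\zeta(\sigma)\partial_\sigma\in\mathfrak t(J')$.

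As $\lambda\downarrow0$, the function $\lambda^{-n}\zeta_n(\lambda\sigma)$ converges in $C^1_{\rm loc}$ to a non-zero multiple of $\sigma^n$. Thus $\partial_\sigma$ and $\sigma^3\partial_\sigma$ lie in $\mathfrak t(J')$. Their brackets generate all polynomial fields, because
$$[\partial_\sigma,\sigma^n\partial_\sigma]=n\sigma^{n-1}\partial_\sigma,\qquad[\sigma^2\partial_\sigma,\sigma^n\partial_\sigma]=(n-2)\sigma^{n+1}\partial_\sigma .$$
By the Weierstrass theorem, $\mathfrak t(J')$ contains every smooth field.

Let $f_0,f_1$ be smooth densities supported on the same compact subinterval of $J'$, positive in its interior and equal near its ends. Put $f_\tau=(1-\tau)f_0+\tau f_1$, and let $F_0,F_1$ be the distribution functions. The field $\eta_\tau=(F_0-F_1)/f_\tau$, extended by zero, is smooth, and $f_{\tau+\varepsilon}=f_\tau-\varepsilon(\eta_\tau f_\tau)'$. So $\delta(f_0,f_\tau)$ has right derivative zero, and $\delta(f_0,f_1)=0$. Such pairs are dense among pairs of densities supported in $J'$. ∎

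**Lemma 4.** *Suppose that $G$ has no free interval, and let $J$ be a component of the active set. Some smooth increasing diffeomorphism $r:J\to\mathbb R$ conjugates $G|_J$ to the additive, affine or projective group. On $J$, the velocities generate a Lie algebra of dimension at most three.*

*Proof.* Let $\mathfrak g\subset\mathfrak t(J)$ be the Lie algebra generated by the velocities and their push-forwards under $G$.

*Dimension.* At any point of $J$, some element of $\mathfrak g$ is non-zero. By bracketing and Lemma 3, the finite orders of vanishing at that point are exactly $0,\dots,n-1$, with $n\le3$. By transitivity, $n$ is the same at every point.

Choose $\zeta_0,\dots,\zeta_{n-1}\in\mathfrak g$ of these orders at $x_0$. Their Wronskian is non-zero near $x_0$. Given $\zeta\in\mathfrak g$ and $x$ near $x_0$, subtract from $\zeta$ the combination of the $\zeta_i$ with the same $(n-1)$-jet at $x$. The remainder must vanish to infinite order at $x$. So the Wronskian of $\zeta_0,\dots,\zeta_{n-1},\zeta$ vanishes near $x_0$.

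This is a non-singular linear differential equation of order $n$ for $\zeta$. Hence $\zeta$ is a constant combination of the $\zeta_i$ near $x_0$. In particular, the set where an element of $\mathfrak g$ vanishes to infinite order is both open and closed. It follows that $\dim\mathfrak g=n$.

*Normal form.* The algebra $\mathfrak g$ contains an ad-nilpotent element that is non-zero at $x_0$. For $n=1$ this is clear. For $n=2$, take $[\zeta_0,\zeta_1]$. For $n=3$, the three brackets of the $\zeta_i$ have orders $0,1,2$, so $\mathfrak g$ is perfect. It has a two-dimensional subalgebra, so it is $\mathfrak{sl}_2(\mathbb R)$, which is spanned by nilpotent elements.

In a local coordinate $\rho$ in which this element is $\pm\partial_\rho$, the algebra $\mathfrak g$ consists of the polynomial fields of degree less than $n$. Its nilpotent elements are constant fields if $n\le2$, and have the form $\pm(c\rho+c')^2\partial_\rho$ if $n=3$. Two such coordinates therefore differ by an affine or a Möbius map.

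Continue one increasing coordinate along $J$. If $n=3$, lift the resulting map from $\mathbb{RP}^1$ to its universal cover. We obtain an increasing smooth embedding $r:J\to\mathbb R$. It identifies $\mathfrak g$ with the Lie algebra of a group $\mathcal M$, which is additive, affine or projective.

*The group.* Each $T_{y,y'}$ is obtained by integrating velocities along the segment from $y$ to $y'$. By uniqueness for ordinary differential equations, $rT_{y,y'}r^{-1}$ is the restriction of an element of $\mathcal M$. These elements preserve $r(J)$, so they fix any finite endpoint of $r(J)$. Every element of the Lie algebra would vanish at such an endpoint, which is false. Thus $r(J)=\mathbb R$.

The span of the push-forwards of velocities is finite-dimensional and $G$-invariant. Differentiating this invariance shows that the span is closed under brackets, so it equals $\mathfrak g$. Hence $G$ contains $n$ smooth curves through the identity whose tangents form a basis of $\mathfrak g$. Their products cover a neighbourhood of the identity in the connected group $\mathcal M$. So $rG|_Jr^{-1}=\mathcal M$. ∎

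**Proof of Theorem 1.** Here $G$ is transitive on $\mathbb R$. If it has no free interval, Lemma 4 gives one of cases 1–3.

Suppose that $G$ has a free interval and is not universal. Step 2 in the proof of Proposition 1 gives a period $S$. Each $(x,S(x))$ is an increasing union of free intervals, and so is free. By Lemma 1, $S$ is a smooth diffeomorphism of $\mathbb R$. Having no fixed point, it is smoothly conjugate to $x\mapsto x+1$. This is case 4.

Cases 1–3 give non-isomorphic groups, which have no free interval by Lemma 2. In cases 1–4, $G$ is a non-universal architecture that fits $q$. The five cases are therefore exclusive. In case 5, a period would be smooth and would conjugate $G$ into the periodic group, contradicting universality. So $q$ is saturated. ∎

## C Identifiability for every mechanism

We prove Theorem 2.

*Step 1: choice of an interval.* Since $k$ depends on $x$, the function $\log k$ is not a sum of a function of $x$ and a function of $y$. So $\partial_x(v\cdot\nabla_y)\log k\ne0$ at some point $(x^*,y_1)$, for some $v$. Put $y_2=y_1+\epsilon v$ with $\epsilon>0$ small, and write
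$$k_i=k(y_i\mid\cdot),\qquad\dot k_i=v\cdot\nabla_yk(y_i\mid\cdot),\qquad\lambda=\big(\log(k_1/k_2)\big)'.$$
On a bounded interval around $x^*$, we have $\lambda\ne0$ and $(\dot k_i/k_i)'\ne0$ for $i=1,2$.

Let $\mathcal F=\operatorname{span}\{1,k_1,k_2,\dot k_1,\dot k_2\}$. Choose an open subinterval $I$ that minimizes $\dim\mathcal F|_I$. Restriction from $I$ to any smaller interval is then injective on $\mathcal F|_I$. Consequently, every linear functional on $\mathcal F|_I$ is given by integration against a test function supported in any prescribed subinterval of $I$.

*Step 2: a necessary condition for non-saturation.* For admissible $p$, put $c_i=\int p\dot k_i/\int pk_i$ and $\alpha_i=\dot k_i-c_ik_i$. By (1), the velocities $\xi_i=\xi_{y_i,v}$ are
$$\xi_i=-\frac{N_i}{pk_i},\qquad N_i(x)=\int_{-\infty}^xp\,\alpha_i .$$
Where $\xi_1\ne0$, define $u_0=\xi_2/\xi_1$ and $u_{n+1}=\xi_1u_n'$. Let
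$$\mathcal C=\{(u_1(x),u_2(x)):x\notin\bar I,\ \xi_1(x)\ne0\}.$$
This is a countable union of images of smooth curves in $\mathbb R^2$.

We claim that if the reverse conditional is not saturated, then at every $x_0\in I$,
$$N_1N_2=0\quad\text{or}\quad\det\begin{pmatrix}u_1&u_2&u_3\\u_2&u_3&u_4\\u_3&u_4&u_5\end{pmatrix}=0\quad\text{or}\quad(u_1,u_2)\in\mathcal C. \tag{6}$$
Suppose that $N_1N_2\ne0$ at $x_0$, so that $x_0$ is active.

If $G$ has no free interval, Lemma 4 shows that the four fields
$$\xi_1,\qquad\xi_2=u_0\xi_1,\qquad[\xi_1,\xi_2]=u_1\xi_1,\qquad[\xi_1,[\xi_1,\xi_2]]=u_2\xi_1$$
are linearly dependent near $x_0$. Some non-trivial combination of $u_0,u_1,u_2$ is then constant. Applying $\xi_1\partial_x$ once, twice and three times shows that the determinant vanishes.

If $G$ has a period $S$, then $S^n(x_0)\to\infty$. By Lemma 1, $S^n$ preserves $\xi_1$ and $\xi_2$, and hence $u_1$ and $u_2$. Taking $n$ large gives the third alternative. This proves the claim.

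*Step 3: the perturbations.* Choose disjoint open intervals $I_1,\dots,I_M\subset I$ and points $x_j\in I_j$. For each $j$, Step 1 provides seven test functions supported in $I_j$, as follows.

For $n=0,\dots,4$, take a function equal to $(x-x_j)^n/n!$ near $x_j$. Correct it away from $x_j$ so that it is orthogonal to $\mathcal F$ on each side of $x_j$ separately.

For $i=1,2$, choose a functional $\Lambda_i$ on $\mathcal F|_I$ with $\Lambda_i(k_i)=0$ and $\Lambda_i(\dot k_i)=1$. Take a function that vanishes near $x_j$, represents $\Lambda_i$ to the left of $x_j$, and represents $-\Lambda_i$ to the right.

All these functions are orthogonal to $\mathcal F$. The perturbation therefore preserves total mass, admissibility, the constants $c_i$ and the set $\mathcal C$. The values of $N_i$ and $u_n$ at $x_j$ depend only on the seven parameters attached to $I_j$.

The first five parameters shift $p(x_j),\dots,p^{(4)}(x_j)$ and leave $N_1(x_j),N_2(x_j)$ unchanged. Each $N_i(x_j)$ is a non-constant affine function of the last two. So the first alternative in (6) defines a union of two hyperplanes in $\mathbb R^7$.

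*Step 4: dimension count.* Off these hyperplanes,
$$u_1=-\frac{N_2}{k_2}\Big(\frac\lambda p+\frac{\alpha_2}{N_2}-\frac{\alpha_1}{N_1}\Big).$$
Since $N_i'=p\alpha_i$, induction shows that for $n\ge1$, $u_n$ is a smooth function of $x,N_1,N_2,p,\dots,p^{(n-1)}$, with
$$\frac{\partial u_n}{\partial p^{(n-1)}}=\xi_1^{\,n-1}\,\frac{N_2\lambda}{k_2p^2}\ne0 .$$
Consider the map that sends the seven parameters to $(u_1,\dots,u_5)(x_j)$ together with the last two parameters. By this triangular structure, it is a local diffeomorphism.

In its image, the second alternative in (6) is an algebraic hypersurface, and the third is $\mathcal C\times\mathbb R^5$. The parameters satisfying (6) at $x_j$ are therefore covered by countably many Lipschitz images of subsets of $\mathbb R^6$.

A non-saturated parameter satisfies (6) at all $M$ points. It lies in the product of these $M$ sets, which is covered by countably many Lipschitz images of subsets of $\mathbb R^{6M}$. ∎

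## D The Gaussian affine model has two exceptional families

We prove Theorem 3. The reverse conditional is affine in $r$ under (2), and additive in $\log r$ under (3). So it is restricted in both cases.

Now assume that the reverse conditional is not saturated. Put $a=te^{-2s}$ and $b=e^{-2s}$. The map $(a,b)$ is injective, and the joint density satisfies
$$\log P(x,y)=\ell(x)+a(x)y-\tfrac12b(x)y^2. \tag{7}$$
A change of the coordinate $x$ preserves this form. Write $\xi(x,y)=\xi_{y,1}(x)$ and $\mu=m'/m$. Differentiating $\partial_yQ+\xi q=0$ in $x$ gives
$$\mu=\partial_y\log P+\partial_x\xi+\xi\,\partial_x\log P. \tag{8}$$

On an interval of inert points we would have $k(y\mid x)=m(y)$, which contradicts injectivity. So the active set is dense. Fix one of its components $J$.

**Step 1: in some coordinate on $J$, all velocities are affine.** If $G$ has no free interval and Lemma 4 gives the additive or affine group, this is immediate. If Lemma 4 gives the projective group, let $S$ be the unit shift in its coordinate. In the remaining case $G$ has a period $S$, and Lemma 1 applies.

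In both of the latter cases, $S$ is smooth on $J$, with $S'>0$ and $S(x)>x$, and
$$Q(S(x)\mid y)=\Psi(Q(x\mid y)),\qquad x\in J .$$
Differentiating in $x$ and taking logarithms,
$$\log\Psi'(Q(x\mid y))=\log\frac{S'(x)P(S(x),y)}{P(x,y)}=:w(x,y).$$
By (7) and injectivity, $w(x,\cdot)$ is a polynomial of degree one or two for every $x\in J$.

Put $V=\partial_yw$ and $W=\partial_xw$. Since $w$ is a function of $Q$, we have $V+\xi W=0$. For every $x\in J$, both $V$ and $W$ are therefore non-zero polynomials in $y$, of degrees at most one and two. Substituting $\xi=-V/W$ into (8),
$$W^2\mu=W^2\partial_y\log P-W\partial_xV+V\partial_xW-VW\partial_x\log P. \tag{9}$$
The right side is a polynomial in $y$. So the smooth function $\mu$ is rational, with no real pole.

Let $\Omega$ be the open set of $x\in J$ for which $W(x,\cdot)$ has non-real roots. These roots are locally constant on $\Omega$. Indeed, if $\mu$ has a pole, then by (9) the roots are that pole and its conjugate. If $\mu$ is a polynomial, (9) shows that $W$ divides $V\partial_xW$. Since $W$ is an irreducible quadratic, it divides $\partial_xW$, so $W$ changes with $x$ only by a scalar factor.

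By continuity, and because $W(x,\cdot)$ is never the zero polynomial, every component of $\Omega$ is closed in $J$. Hence $\Omega=J$ or $\Omega=\emptyset$.

*First case: $\Omega=J$.* Then $W=r'(x)D_0(y)$, where $r'$ does not vanish and $D_0>0$. Thus $w=r(x)D_0(y)+E_0(y)$. In the coordinate $r$, the velocity is $-(rD_0'+E_0')/D_0$, which is affine.

*Second case: $\Omega=\emptyset$.* All roots of $W(x,\cdot)$ are real, and $\xi(x,\cdot)=-V/W$ is continuous on $\mathbb R$. So $\xi=\eta_0(x)+\eta_1(x)y$, and this polynomial is non-zero for each $x$.

On a component of $\{\eta_1\ne0\}$, $V$ has degree one and $W$ has degree zero. Then $\partial_xV=\partial_yW=0$, so $V$ is a fixed polynomial. These facts persist at any endpoint of the component that lies in $J$, so the component is all of $J$.

Thus either $\xi=\eta_0(x)$ or $\xi=-V(y)/W(x)$ throughout $J$. All velocities are then multiples of a single nowhere-vanishing field, which is constant in a suitable coordinate.

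**Step 2: the density on $J$ has the form (2) or (3).** Write the velocities as $\alpha(y)+\beta(y)r$. The transport maps are affine and preserve $r(J)$.

If the velocities have a common zero $r_*$, then $r(J)$ is a half-line ending at $r_*$. Replacing $r$ by $\log|r-r_*|$ makes $\beta\equiv0$ and $r(J)=\mathbb R$. If they have no common zero, then $r(J)$ has no finite endpoint. So we may assume that $r(J)=\mathbb R$ and that there is no common zero.

Let $F_y(r)$ be the logarithm of the conditional density in this coordinate. Then
$$F_y(r)=F_0\big(A(y)r+B(y)\big)+\log A(y)=\ell(r)+a(r)y-\tfrac12b(r)y^2-\log m(y), \tag{10}$$
where $A>0$, $A(0)=1$, $B(0)=0$, and $e^{F_0}$ is integrable on $\mathbb R$.

*First case: $\beta\equiv0$.* Here $A=1$ and $B$ is not constant. Put $g=F_0''$, which is not identically zero. From (10),
$$B'(y)\,g(r+B(y))=a'(r)-y\,b'(r). \tag{11}$$
The space $L=\operatorname{span}\{a',b'\}$ is spanned by the translates of $g$ over an interval of shifts. It is therefore invariant under $\partial=d/dr$, and contains $g$.

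Suppose that $\dim L=2$. By (11), $B'$ never vanishes. The functions $g$ and $\partial g$ are independent, and $\partial^2=c_1\partial+c_0$ on $L$ for some constants $c_0,c_1$. Differentiating (11) twice in $y$ gives
$$3B'B''+c_1B'^3=0,\qquad B'''+c_0B'^3=0 .$$
The first equation says that $(1/B')'=c_1/3$. Since $1/B'$ has no zero on $\mathbb R$, we get $c_1=0$ and $B'$ constant. Then $c_0=0$, so $g''=0$ while $g'\ne0$. Thus $F_0$ is a cubic, which contradicts integrability.

Hence $\dim L=1$ and $g=ce^{\lambda r}$. If $\lambda=0$, the conditional law of $r$ is Gaussian. If $\lambda\ne0$, the conditional law of $e^{\lambda r}$ is gamma, with a shape that does not depend on $y$.

*Second case: $\beta\not\equiv0$.* Equation (8) reads
$$\{\alpha(y)+\beta(y)r\}\{\ell'+a'y-\tfrac12b'y^2\}=-a+by+\mu(y)-\beta(y). \tag{12}$$
Evaluate (12) at three distinct values of $y$ with non-zero velocity, and invert the Vandermonde matrix. This gives an inhomogeneous linear differential system for $(a,b)$. Its coefficients are rational in $r$, with poles only at the zeros of the three velocities, and these zeros are real.

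Since there is no common zero, the three values can be chosen so that any given real $r$ is a regular point. So $a$ and $b$ are real-analytic on $\mathbb R$.

Now choose three values with $\beta\ne0$. The system is regular in the upper and lower half-planes, so $a$ and $b$ extend to entire functions. Its coefficients are $O(1/|r|)$ at infinity, so Grönwall's inequality along rays gives polynomial growth. Thus $a$ and $b$ are polynomials. By (12), $\ell'$ is rational with at most a real pole. Being smooth on $\mathbb R$, it is a polynomial. So $F_0$ is a polynomial, of even degree $n\ge2$ by integrability.

Suppose that $n\ge4$. Translate $r$ so that $F_0=-cr^n+\tilde cr^{n-2}+\cdots$, and put $U=A^n$ and $h=B/A$. The coefficients of $r^n$, $r^{n-1}$ and $r^{n-2}$ in $F_y$ are
$$-cU,\qquad-cnUh,\qquad-c\tbinom n2Uh^2+\tilde c\,U^{1-2/n}.$$
By (10), all three are polynomials in $y$ of degree at most two.

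The polynomial $U$ is positive and non-constant, so it is an irreducible quadratic. The function $h$ is rational and $U^{1-2/n}$ is not, so $\tilde c=0$. Then $U$ divides $(Uh)^2$, and hence divides $Uh$. So $h$ is constant, equal to $h(0)=0$. All transport maps now fix $r=0$, which is impossible in $J$. Therefore $n=2$, and the conditional law of $r$ is Gaussian.

In every case, the joint density on $J\times\mathbb R$ has the form (2) or (3) for some functions $D>0$, $E$ and $K$. By (7), these are polynomials of degree at most two.

**Step 3: $J=\mathbb R$.** Under (2), $(a,b)$ is a non-constant polynomial function of $r\in\mathbb R$, so it is unbounded at both ends of $J$. Since $(a,b)$ is continuous in $x\in\mathbb R$, we get $J=\mathbb R$.

Under (3), injectivity forces $D$ to be non-constant, and hence an irreducible quadratic. Up to a term constant in $y$, we have $ay-by^2/2=K(y)-rD(y)$. So $(a,b)$ runs through an open ray, and $J$ is unbounded.

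If $J\ne\mathbb R$, the dense active set must therefore consist of two half-lines, each of the form (3). The conditional mass of each half-line does not depend on $y$. So each gives $m\propto D^{-\kappa}e^K$, that is,
$$\mu=K'-\kappa D'/D .$$
This identity determines $D$ up to a positive factor and $K$ up to a constant. The two half-lines therefore give the same ray, which contradicts injectivity. ∎

**Proof of Corollary 1.** If $s$ is bounded below, all $y$-derivatives of $k$ are bounded, which gives admissibility. Also $b$ is bounded, which excludes (3). In (2), it forces $D$ and $E$ to have degree at most one. Since $D>0$, it is constant. Then $(r,y)$ is jointly Gaussian, $s$ is constant, and $t$ is a non-constant affine function of $r$.

Conversely, suppose that $s$ is constant and $t(x)$ is Gaussian. Then $t$ is a monotone transport between smooth positive densities, and hence a diffeomorphism. So (2) holds with $r=t(x)$. ∎

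## E Backward flows stay away from the data

We prove Proposition 2. For a backward flow $P'=m'(y)(h_y)_\#\nu$, we have $\|m-m'\|_1\le\|P-P'\|_1$. Therefore
$$\int m(y)\,\|q_y-(h_y)_\#\nu\|_1\,dy\le2\|P-P'\|_1. \tag{13}$$

*Case (a).* For the architecture $H$, (13) and the triangle inequality give
$$\iint\delta_H(q_y,q_{y'})\,m(y)m(y')\,dy\,dy'\le4\|P-P'\|_1 .$$
The function $\delta_H(q_y,q_{y'})$ is continuous by Scheffé's lemma. It is not identically zero by Proposition 1. So the left side is a positive constant.

*Case (b).* Suppose that flows $P_n$ converge to $P$. Let them have transformers $h_{n,y}\in H_n$ and noise densities $\nu_n$, where each $H_n$ is conjugate to the affine or projective group. By (13), along a subsequence, $(h_{n,y})_\#\nu_n\to q_y$ for all $y$ in a dense set.

For two such values $y,y'$, uniform convergence of the distribution functions gives $h_{n,y'}h_{n,y}^{-1}\to T_{y,y'}$ pointwise. The convergence is locally uniform, by monotonicity.

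By Lemma 2, $G$ contains a pair satisfying (4). Each member of the pair is a finite product of transport maps. Since the inequalities are strict, we may take their indices in the dense set. For large $n$, the group $H_n$ then contains a pair satisfying (4), which contradicts Lemma 2.

*Consistency.* The $L^1$ gap gives $\eta>0$ with $\int\sqrt{PP'}\le1-\eta$ for all $P'\in\mathcal B$. Condition on the training data, and let $\mathbb E_n$ be the average over $n$ test points. Markov's inequality, applied to the product of the $n$ values of $\sqrt{P'/P}$, gives
$$\Pr\{\mathbb E_n\log(P'/P)\ge-\eta\}\le e^{n\eta/2}(1-\eta)^n\le e^{-n\eta/2}.$$

Put $\Delta=\mathrm{KL}(P\|\hat P)$. The negative part of $\log(P/\hat P)$ has mean at most $\int(\hat P-P)_+\le\sqrt{\Delta/2}$, by Pinsker's inequality. Hence
$$\Pr\{\mathbb E_n\log(P/\hat P)\ge\eta\}\le\big(\Delta+\sqrt{\Delta/2}\big)/\eta .$$
Outside these two events, $R>0$. Bounded convergence removes the conditioning. ∎

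## F Identifiability of causal orderings

We prove Theorem 4.

*The exceptional sets.* Fix a node $j$ and a non-empty set $C$ of its children. Let $c$ be the last member of $C$ in some causal ordering. Fix all variables other than $x_j$ and $x_c$ at values for which $k_c$ depends on $x_j$. Put
$$\tilde p(x_j)=k_j(x_j\mid\mathbf{pa}_j)\prod_{c'\in C\setminus\{c\}}k_{c'}(x_{c'}\mid\mathbf{pa}_{c'}).$$
This function does not involve $x_c$. By the boundedness assumptions, it is proportional to an admissible cause density for the mechanism $k_c$.

Apply Appendix C to this mechanism with $M=1$. Let $\mathcal E_{j,C}$ be the set of smooth positive $\nu_j$ for which $\tilde p$ satisfies (6) at the chosen point. Condition (6) is unchanged when $\tilde p$ is multiplied by a positive constant. The map $\nu_j\mapsto\tilde p$ is linear and is a bijection on $C_c^\infty(\mathbb R)$. Pulling back the seven test functions shows that $\mathcal E_{j,C}$ is negligible.

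Along any finite-dimensional family of test-function perturbations, (6) defines a Borel set of parameters. Indeed, its third alternative is the projection of a $\sigma$-compact set. Combining the test functions for all $C$ and applying Fubini's theorem shows that $\mathcal E_j=\bigcup_C\mathcal E_{j,C}$ is negligible.

*The orderings.* In a causal ordering, the conditional of $x_j$ given its predecessors is $k_j$, which $H_j$ fits.

In any other ordering, let $j$ be the last node that is preceded by one of its children. Let $\mathcal A$ consist of $j$ and its predecessors. No later node has a child in $\mathcal A$, so the marginal density on $\mathcal A$ is $\prod_{i\in\mathcal A}k_i$. Let $C$ be the set of children of $j$ in $\mathcal A$. The conditional of $x_j$ given its predecessors is then proportional to $k_j\prod_{c'\in C}k_{c'}$.

Fix the other variables as above and vary only $x_c$. The resulting family is the reverse conditional of $(\tilde p,k_c)$. It is saturated, because $\nu_j\notin\mathcal E_{j,C}$. Any architecture that fits the full conditional also fits this subfamily, and is therefore universal by Proposition 1. ∎
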